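# Universal consistency of the moving least-square method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the moving least-square (MLS) method, with no truncation, penalty or constraint, learns every distribution on a compact input space. The answer depends on the tail of the weight function. Suppose the weight decays like $|t|^{-\beta}$ on $\mathbb R^n$ and the scaling parameter is $m^{-\gamma}$, where $\beta>n$ and $\gamma n<1$. If $\gamma(\beta-2)<1$, then with probability one the estimator converges almost everywhere, for every input distribution and every square integrable output. For bounded outputs it also converges in $L^2$, and suitable weights give minimax rates. If $\gamma(\beta-2)>1$ and $n\ge3$, both kinds of convergence fail. For Gaussian and compactly supported weights they fail even for noiseless data on a $C^\infty$ curve. The approximation error is handled by a maximal inequality that holds for every measure.

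*Keywords:* Learning theory; Moving least-square method; Universal consistency; Approximation error; Maximal inequality

## 1. Introduction

The moving least-square method (MLS), known in statistics as local polynomial regression, estimates a function at a point by a weighted fit of a simple model to nearby data. Wang, Xiang and Zhou [19] studied it as a learning algorithm. In this paper we ask whether that algorithm, without modification, learns every distribution.

Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a Borel probability measure on $X\times\mathbb R$ with $\int y^2d\rho<\infty$. Write $\mu=\rho_X$ for its marginal on $X$, $f_\rho$ for its regression function, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The hypothesis space $\mathcal H$ is any finite dimensional space of Lipschitz functions on $X$ containing the constants, such as the space $\Pi_l$ of polynomials of degree at most $l$.

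The sample $z=\{(x_i,y_i)\}_{i=1}^m$ consists of the first $m$ terms of an independent sequence with law $\rho$. Given a weight $\varphi:\mathbb R^n\to[0,1]$, the MLS estimator is $f_z(x)=f_{z,\sigma,x}(x)$, where
$$
f_{z,\sigma,x}=\arg\min_{p\in\mathcal H}\frac1m\sum_{i=1}^m\varphi\Big(\frac{x-x_i}{\sigma}\Big)(p(x_i)-y_i)^2. \tag{1.1}
$$
Ties are broken by any measurable rule. As in [19], we take $\sigma=\sigma_m=m^{-\gamma}$ with $\gamma>0$.

For $\mathcal H=\Pi_0$, convergence at almost every point was proved for arbitrary $\mu$ by Devroye [3] and by Greblicki, Krzyżak and Pawlak [6]. Their proofs use the fact that $f_z(x)$ is a convex combination of the outputs. For larger spaces it is not, and it can be arbitrarily large [13].

Earlier work meets this difficulty in one of two ways. The first is to restrict $\mu$. The analysis in [19,18] needs a lower bound on the measure of balls (condition $L_\tau$) and a norming condition on $\mathcal H$. Even under these conditions, [19] bounds the approximation error only when $f_\rho\in\mathcal H$ or $\dim\mathcal H=1$, and leaves the general case open. The recent paper [16] assumes a density bounded above and below. For regular designs, Hall and Marron [8] showed that a weight of unbounded support, such as the Gaussian, stabilizes the fit.

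The second way is to change the algorithm. Stone [14] trims the local linear weights and Kohler [10] constrains the coefficients, and both obtain universal consistency in $L^2$. Tong and Wu [17] add a penalty.

We keep both (1.1) and an arbitrary $\mu$, and put a condition on the weight.

**Definition 1.** A $C^1$ function $\varphi:\mathbb R^n\to(0,1]$ is an *algebraic weight with exponent* $\beta>n$ if there are $c_\varphi,C_\varphi>0$ such that
$$
c_\varphi(1+|t|)^{-\beta}\le\varphi(t)\le C_\varphi(1+|t|)^{-\beta},\qquad|\nabla\varphi(t)|\le C_\varphi(1+|t|)^{-\beta-1}. \tag{1.2}
$$

An example is $\varphi(t)=(1+|t|^2)^{-\beta/2}$. Put $\beta^*=\max\{n,\beta-2\}$. Our main result is the following.

**Theorem 1.** *Let $\varphi$ be an algebraic weight with exponent $\beta$, and let $\gamma\beta^*<1$. Then for every $\rho$ and $\mathcal H$, with probability one,*
$$
\lim_{m\to\infty}f_z(x)=f_\rho(x)\quad\text{for $\mu$-almost every }x.
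$$
*If in addition $y$ is bounded or $\gamma\beta<1$, then $\|f_z-f_\rho\|\to0$ with probability one.*

To our knowledge, neither conclusion was known for (1.1) with $\mathcal H=\Pi_1$ and any weight. The restriction $\gamma n<1$ is the usual one for kernel methods. The restriction $\gamma(\beta-2)<1$ is new, and it is sharp up to the endpoint.

**Theorem 2.** *Let $n\ge3$, $\mathcal H=\Pi_1$ and $0<\gamma<1$. Let $\varphi$ be continuous, with $\varphi(0)>0$ and $\varphi(t)\le C(1+|t|)^{-\beta}$, where $\gamma(\beta-2)>1$. For every $0<\varepsilon<1$ there are a continuous curve*
$$
\Gamma(u)=(u,g_1(u),g_2(u),0,\dots,0),\qquad 0\le u\le1,
$$
*and a continuous function $f:[0,1]\to[-\frac12,\frac12]$ with the following properties. If $\rho$ is the law of $(\Gamma(u),f(u))$ for $u$ uniform on $[0,1]$, then:*

(a) *for every $u$ in a set of measure at least $1-\varepsilon$, $f_z(\Gamma(u))\to-\infty$ in probability along a sequence of sample sizes depending on $u$;*

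(b) *$\|f_z-f_\rho\|\to\infty$ in probability along a sequence of sample sizes.*

*If $\varphi$ decays faster than every power, then $\Gamma$ can be taken of class $C^\infty$.*

**Remark 1.** The last statement covers the Gaussian, Epanechnikov and tricube weights. In that case $\mu$ has a smooth positive density with respect to arc length, so condition $L_\tau$ holds with $\tau=1$. Truncating $f_z$ to $[-1,1]$ does not restore pointwise consistency. There is no conflict with the results of Bickel and Li [1] on manifolds, which assume a twice differentiable regression function.

The range in Theorem 1 is wide enough to contain rate-optimal choices of $\beta$ and $\gamma$.

**Theorem 3.** *Assume $|y|\le M$. Suppose there are $s,L>0$ such that for each $x\in X$ some $p_x\in\mathcal H$ satisfies*
$$
|f_\rho(u)-p_x(u)|\le L|u-x|^s\qquad\forall u\in X. \tag{1.3}
$$
*Take $\gamma=1/(2s+n)$ and an algebraic weight with $2s+n<\beta<2s+n+2$. There is a constant $C$, independent of $m$ and $\delta$, such that for $0<\delta<1$ and $m\ge C\log(2/\delta)$, with confidence $1-\delta$,*
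$$
\|f_z-f_\rho\|\le C\delta^{-1/2}m^{-s/(2s+n)}.
$$

Condition (1.3) holds when $\mathcal H\supseteq\Pi_l$ and $f_\rho$ is Hölder smooth of order $s\le l+1$ on $\mathbb R^n$. The rate is minimax [15]. For arbitrary $\mu$ it was known to be attained by other estimators, such as truncated piecewise polynomial fits [7,11].

## 2. Error decomposition and moving norms

We replace $X$ by the support of $\mu$ and restrict $\mathcal H$ to it. Let $D$ be the dimension of the restricted space and let $|p|_{Lip}$ be the Lipschitz seminorm. Now $\|\cdot\|$ is a norm on $\mathcal H$, so for some $A\ge1$,
$$
\|p\|_{C(X)}+|p|_{Lip}\le A\|p\|\qquad\forall p\in\mathcal H. \tag{2.1}
$$

Until Section 7, $\varphi$ is an algebraic weight. The letters $c,C$ denote positive constants. They may depend on $X,A,D,\varphi$ and the fixed parameters, but not on the sample, its size, the scale or the point.

For $f\in L^2(\mu)$ define
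$$
f_{\mathcal H,\sigma,x}=\arg\min_{p\in\mathcal H}\int_X\varphi\Big(\frac{x-u}\sigma\Big)(p(u)-f(u))^2d\mu(u),\qquad T_\sigma f(x)=f_{\mathcal H,\sigma,x}(x).
$$
Following [19], we split $f_z-f_\rho$ into the *sample error* $f_z-T_\sigma f_\rho$ and the *approximation error* $T_\sigma f_\rho-f_\rho$.

For $0<r\le1$ and $x\in X$, define the *moving norm* at scale $r$ by
$$
\|p\|_x^2=\int_Xw_xp^2d\mu,\qquad w_x(u)=(1+|x-u|/r)^{-\beta}.
$$
Since $w_x\ge cr^\beta$ on $X$, (2.1) gives
$$
\|p\|_{C(X)}^2+|p|_{Lip}^2\le Cr^{-\beta}\|p\|_x^2\qquad\forall p\in\mathcal H. \tag{2.2}
$$
This consequence of the tail of the weight takes the place of the norming condition.

Partition $\mathbb R^n$ into congruent cubes of diameter $r$. Their nonempty intersections with $X$ are called *cells*, and there are at most $Cr^{-n}$ of them. Choose a point $x_Q$ in each cell $Q$. For $x\in Q$, the numbers $r+|x-u|$ and $r+|x_Q-u|$ differ by a factor of at most $2$. Comparison with an integral gives, for $u\in X$ and real $b\ne n$,
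$$
\sum_Q(r+|x_Q-u|)^{-b}\le Cr^{-\max\{n,b\}}. \tag{2.3}
$$
For $b=n$ the same holds with an extra factor $\log(2/r)$.

We shall use a standard concentration estimate.

**Lemma 1.** *Let $w:X\to(0,1]$ be continuous, and suppose $w(u)p(u)^2\le K\int wp^2d\mu$ for all $u\in X$ and $p\in\mathcal H$. Then with confidence $1-2D^2\exp\{-m/(12D^2K)\}$,*
$$
\frac1m\sum_{i=1}^mw(x_i)p(x_i)^2\ge\frac12\int wp^2d\mu\qquad\forall p\in\mathcal H.
$$

**Proof.** Let $e_1,\dots,e_D$ be a basis of $\mathcal H$ that is orthonormal in $L^2(w\,d\mu)$. Each function $we_ae_b$ is bounded by $K$ and has second moment at most $K$. By Bernstein's inequality, with the stated confidence all $D^2$ empirical means are within $1/(2D)$ of their expectations. The empirical Gram matrix is then within $1/2$ of the identity. $\square$

Let $\Omega_m$ be the event of Lemma 1 for $w=1$ and $K=A^2$. On $\Omega_m$ the minimizer in (1.1) is unique. With probability one, $\Omega_m$ occurs for all large $m$.

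## 3. Bounding the MLS approximation error

In this section constants depend only on $n$, $\varphi$ and $D$. We measure how well $\mathcal H$ fits $f$ locally by
$$
\omega(f,r)^2=r^{-n}\int_{\mathbb R^n}\min_{p\in\mathcal H}\int_X\varphi\Big(\frac{t-u}r\Big)(f(u)-p(u))^2d\mu(u)\,dt.
$$

**Theorem 4.** *For every $\mu$, every $f\in L^2(\mu)$ and every $r>0$,*
$$
\Big\|\sup_{0<\sigma\le r}|T_\sigma f-f|\Big\|\le C\,\omega(f,r). \tag{3.1}
$$
*Moreover $\omega(f,r)\le C\|f\|$, and $\omega(f,r)\to0$ as $r\to0$. Hence $T_\sigma f\to f$ almost everywhere and in $L^2(\mu)$ as $\sigma\to0$.*

We observe a random input through diminishing noise, in the spirit of stochastic localization [4]. This turns weighted fits into nested orthogonal projections. We then compare $T_\sigma$ with these projections through a square function, as is done for ordinary averages in [9].

Two lemmas are needed. The first is the matrix weighted Doob inequality. For atomic filtrations it follows from the embedding theorem of Culiuc and Treil [2]; see [12, Theorem 2.5]. We need it for general filtrations, so we include a proof. The use of a parameter comes from [2], where it is credited to Nazarov.

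**Lemma 2.** *Let $(\mathcal F_k)_{k\ge0}$ be a filtration. Let $v$ be a bounded random vector in $\mathbb R^D$ such that each $G_k=E[vv^T|\mathcal F_k]$ is almost surely invertible. Let $P_k$ be the orthogonal projection of $L^2$ onto*
$$
V_k=\{a^Tv\in L^2: a\text{ is $\mathcal F_k$-measurable}\}.
$$
*Then $E\sup_k|P_kF|^2\le C_DEF^2$ for all $F\in L^2$.*

**Proof.** Fix $K$. Partition the probability space into sets $E_0,\dots,E_K$ such that $\max_{j\le K}|P_jF|=|P_kF|$ on $E_k$. Put $A_k=E_k\cup\dots\cup E_K$ and $A_{K+1}=\emptyset$. For $t\ge0$ let
$$
J_k(g)=E\big[2Fg-(1+t1_{A_k})g^2\big].
$$
Conditioning on $\mathcal F_k$ shows that $J_k$ attains its maximum $B_k$ over $V_k$ at
$$
g_k^t=v^T(G_k+tM_k)^{-1}E[vF|\mathcal F_k],\qquad M_k=E[1_{A_k}vv^T|\mathcal F_k].
$$
In particular $g_k^0=P_kF$. Since $V_k\subseteq V_{k+1}$,
$$
B_{k+1}\ge J_{k+1}(g_k^t)=B_k+tE[1_{E_k}(g_k^t)^2].
$$
As $B_0\ge0$ and $B_{K+1}\le EF^2$, we get
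$$
t\sum_{k\le K}E[1_{E_k}(g_k^t)^2]\le EF^2. \tag{3.2}
$$

Let $\lambda_1,\dots,\lambda_D\in[0,1]$ be the eigenvalues of $G_k^{-1/2}M_kG_k^{-1/2}$. Then $g_k^t\prod_i(1+t\lambda_i)$ is a polynomial in $t$ of degree less than $D$. Its $D$th difference vanishes, so
$$
|g_k^0|\le\sum_{t=1}^D\binom Dt(1+t)^D|g_k^t|.
$$
Use this on each $E_k$, apply (3.2), and let $K\to\infty$. $\square$

The second lemma provides the noise. Let $\xi_0,\xi_1,\dots$ be independent vectors in $\mathbb R^n$ with density $q$ proportional to $(1+|t|)^{-\beta}$. Put
$$
N_k=\sum_{j\ge k}2^{-j}\xi_j,\qquad\eta=\min\{1,(\beta-n)/2\}.
$$
Since $E|\xi_0|^\eta<\infty$, the series converges almost surely and $E|N_k|^\eta\le C2^{-\eta k}$.

**Lemma 3.** *The density $\psi$ of $N_0$ satisfies $c\le(1+|t|)^\beta\psi(t)\le C$, and $\log\psi$ is Lipschitz. Moreover,*
$$
E\big[\min\{1,|N_j|^2\}\,\big|\,N_0\big]\le C2^{-\eta j}\qquad\forall j\ge0. \tag{3.3}
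$$

**Proof.** We have $\psi(t)=Eq(t-N_1)$ and $q(t-u)\ge q(t)(1+|u|)^{-\beta}$. These give the lower bound and the Lipschitz property.

For $1\le j\le\infty$ let $\psi_j$ be the density of $S=\sum_{i<j}2^{-i}\xi_i$. It is continuous and at most $q(0)$. If $|S|\ge R\ge1$, then $|2^{-i}\xi_i|\ge R/(2(i+1)^2)$ for some $i<j$. In that region the density of $2^{-i}\xi_i$ is at most $C2^{-i(\beta-n)}(i+1)^{2\beta}R^{-\beta}$. Condition on the other summands and sum over $i$. This gives $\mathrm{Prob}\{S\in B\}\le CR^{-\beta}|B|$ for Borel sets $B\subseteq\{|t|\ge R\}$. Hence $\psi_j(t)\le C(1+|t|)^{-\beta}$ uniformly in $j$, which includes $\psi=\psi_\infty$.

The case $j=0$ of (3.3) is trivial. For $j\ge1$ its left side at $N_0=t$ equals
$$
\frac1{\psi(t)}\int\min\{1,|u|^2\}\,2^{jn}\psi(2^ju)\,\psi_j(t-u)\,du.
$$
Where $|u|\le(1+|t|)/2$ we have $\psi_j(t-u)\le C\psi(t)$, so this region contributes at most $CE|N_j|^\eta$. Elsewhere $2^{jn}\psi(2^ju)\le C2^{-j(\beta-n)}\psi(t)$, and $\psi_j$ integrates to $1$. $\square$

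**Proof of Theorem 4.** By dilation we may take $r=1$ in (3.1). Let $U$ have law $\mu$ and be independent of the $\xi_j$. Put
$$
F=f(U),\qquad W_k=U+N_k,
$$
and let $\mathcal F_k$ be generated by $W_0,\dots,W_k$. It is also generated by $W_k,\xi_0,\dots,\xi_{k-1}$. So the conditional law of $U$ given $\mathcal F_k$ is proportional to $\psi(2^k(W_k-u))\,d\mu(u)$.

Let $v$ list the values at $U$ of a basis of $\mathcal H$. In the notation of Lemma 2, $P_kF=p_{k,W_k}(U)$, where $p_{k,t}\in\mathcal H$ is the least-square fit to $f$ for the measure $\psi(2^k(t-u))\,d\mu(u)$.

For bounded continuous $g$ we have $g(W_k)\in V_k$ and $g(W_k)\to g(U)$. Hence $P_kF\to F$ in $L^2$. Put $\Delta_k=P_{k+1}F-P_kF$. Orthogonality, Lemma 2 applied to $F-P_0F$, and the bound $\psi\le C\varphi$ give
$$
\sum_kE\Delta_k^2+E\sup_k|P_kF-F|^2\le CE(F-P_0F)^2\le C\omega(f,1)^2. \tag{3.4}
$$

Let $I_k=(2^{-k-1},2^{-k}]$ and
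$$
R_k=1_{\{|N_k|\le2^{-k}\}}\sup_{\sigma\in I_k}|T_\sigma f(U)-P_kF|.
$$
To estimate $R_k$, fix $k$ and write $E_t$ for expectation given $W_k=t$. For almost every $t$, the following hold under this conditional law:

- $F-P_kF=\sum_{j\ge0}\Delta_{k+j}$ in $L^2$.
- $E_t[v\Delta_{k+j}|W_{k+j}]=0$ for all $j$, because $E[v\Delta_{k+j}|\mathcal F_{k+j}]=0$.
- $E_t[\min\{1,|2^kN_{k+j}|^2\}|U]\le C2^{-\eta j}$ for all $j$. This is (3.3), since $(2^kN_k,2^kN_{k+j})$ is independent of $U$ and distributed as $(N_0,N_j)$.

Fix such a $t$. Take any $\sigma\in I_k$ and any $x\in X$ with $|x-t|\le2^{-k}$, and set
$$
h=f_{\mathcal H,\sigma,x}-p_{k,t},\qquad g(u)=\frac{\varphi((x-u)/\sigma)}{\psi(2^k(t-u))}\quad(u\in\mathbb R^n).
$$
By (1.2) and Lemma 3, $c\le g\le C$ and $|g(u)-g(u')|\le C\min\{1,2^k|u-u'|\}$. The normal equations for $f_{\mathcal H,\sigma,x}$ and the first two facts give
$$
E_t[g(U)h(U)^2]=E_t[g(U)h(U)(F-P_kF)]=\sum_{j\ge0}E_t\big[(g(U)-g(W_{k+j}))h(U)\Delta_{k+j}\big].
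$$
By the third fact, the $j$th term is at most $C2^{-\eta j/2}(E_th(U)^2)^{1/2}(E_t\Delta_{k+j}^2)^{1/2}$. Therefore
$$
E_th(U)^2\le C\sum_{j\ge0}2^{-\eta j/2}E_t\Delta_{k+j}^2.
$$

The right side does not involve $x$ or $\sigma$. Let $e_1,\dots,e_D$ be a basis of $\mathcal H$ that is orthonormal for the conditional law of $U$. Then $h(x)^2\le\sum_ae_a(x)^2\,E_th(U)^2$, and $h(x)=T_\sigma f(x)-p_{k,t}(x)$. Take the supremum over $\sigma$ and integrate in $x$ against the conditional law of $U$. We obtain
$$
E_tR_k^2\le CD\sum_{j\ge0}2^{-\eta j/2}E_t\Delta_{k+j}^2.
$$
Averaging over $t$ and summing over $k$ gives $\sum_kER_k^2\le C\omega(f,1)^2$, by (3.4).

The event $\{|N_k|\le2^{-k}\}$ is independent of $U$, and its probability $c_0>0$ does not depend on $k$. So for every $k$,
$$
c_0\sup_{\sigma\in I_k}|T_\sigma f(U)-f(U)|^2\le2E\Big[\sum_lR_l^2+\sup_l|P_lF-F|^2\,\Big|\,U\Big].
$$
Taking the supremum over $k$ and then the expectation proves (3.1).

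Finally, $\omega(\cdot,r)$ is a seminorm, and the choice $p=0$ gives $\omega(f,r)\le C\|f\|$. If $f$ is bounded and continuous on $\mathbb R^n$, the constant $p=f(t)$ and dominated convergence give $\omega(f,r)\to0$. The general case follows by density. $\square$

## 4. Bounding the MLS estimator

The estimator has no uniform bound. The next lemma limits its size even at points with no data nearby.

Fix a sample in $\Omega_m$ and a point $x\in X$. Write $d_i=|x-x_i|$ and $\varphi_i=\varphi((x-x_i)/\sigma)$. The estimator is linear in the outputs, $f_z(x)=\sum_ia_iy_i$. Expanding in a basis that is orthonormal for the form $\sum_i\varphi_ip(x_i)^2$ gives
$$
\sum_i\frac{a_i^2}{\varphi_i}=\kappa(x):=\sup_{p\in\mathcal H\setminus\{0\}}\frac{p(x)^2}{\sum_i\varphi_ip(x_i)^2}. \tag{4.1}
$$

**Lemma 4.** *On $\Omega_m$ we have*
$$
\kappa(x)\max_i\varphi_i\le C\big(1+\sigma^{-\beta^*}/m\big). \tag{4.2}
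$$
*If $s\ge0$ and $|t_i|\le d_i^s$ for all $i$, with $d_i^0=1$, then*
$$
\Big(\sum_ia_it_i\Big)^2\le C\Big(1+\frac1m\sum_i(\sigma+d_i)^{2s+2-\beta}\Big). \tag{4.3}
$$

**Proof.** Since $\varphi_i\ge c\sigma^\beta$, (2.1) and the definition of $\Omega_m$ give
$$
|p|_{Lip}^2\le\frac C{m\sigma^\beta}\sum_i\varphi_ip(x_i)^2\qquad\forall p\in\mathcal H. \tag{4.4}
$$
For each $i$ we have $\varphi_ip(x)^2\le2\varphi_ip(x_i)^2+2\varphi_id_i^2|p|_{Lip}^2$ and $\sigma^{-\beta}\varphi_id_i^2\le C(\sigma+d_i)^{2-\beta}\le C\sigma^{-\beta^*}$. This proves (4.2).

Let $p$ be the weighted fit to the data $t_i$, so that $p(x)=\sum_ia_it_i$. Put $\pi_i=\varphi_i/\sum_l\varphi_l$. Since $1\in\mathcal H$, we have $\sum_i\pi_ip(x_i)=\sum_i\pi_it_i$. Hence
$$
|p(x)|\le C+|p|_{Lip}\sum_i\pi_id_i.
$$
Also $\sum_i\varphi_ip(x_i)^2\le\sum_i\varphi_id_i^{2s}$, and Jensen's inequality gives $(\sum_i\pi_id_i^{2s})(\sum_i\pi_id_i)^2\le\sum_i\pi_id_i^{2s+2}$. By (4.4),
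$$
p(x)^2\le C+\frac C{m\sigma^\beta}\sum_i\varphi_id_i^{2s+2},
$$
which implies (4.3). $\square$

## 5. Bounding the MLS sample error

Assume $\gamma\beta^*<1$. Choose $\theta\in(\gamma\beta^*,1)$, and require $\theta>\gamma\beta$ in case $\gamma\beta<1$. We group the sample sizes into blocks $2^j\le m<2^{j+1}$. In block $j$ we use the cells and moving norms at scale $r=2^{-\gamma j}$. There $\sigma_m\in[r/2,r]$, so $\varphi((x-u)/\sigma_m)$ is comparable to $w_x(u)$.

If $\gamma\beta<1$, let $X_j=X$. Otherwise let $X_j$ be the union of the cells with $\mu(Q)\ge2^{-\theta j}$. In both cases
$$
\mu(X\setminus X_j)\le C2^{(\gamma n-\theta)j}. \tag{5.1}
$$
Put $K_x(u)=\sup\{p(u)^2:p\in\mathcal H,\ \|p\|_x=1\}$. An orthonormal basis shows that $\int w_xK_x\,d\mu=D$.

**Lemma 5.** *For all $u\in X$,*
$$
\int_XK_x(x)w_x(u)\,d\mu(x)\le C, \tag{5.2}
$$
$$
w_x(u)K_x(u)\le C2^{\theta j}\qquad\forall x\in X_j. \tag{5.3}
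$$

**Proof.** For $x\in Q$ we have $K_x(x)\le Cw_{x_Q}(x)K_{x_Q}(x)$ and $w_x(u)\le Cw_{x_Q}(u)$. So the integral in (5.2) is at most $CD\sum_Qw_{x_Q}(u)$, which is bounded by (2.3).

If $\gamma\beta<1$, then (5.3) follows from (2.2). Otherwise let $Q$ be the cell containing $x$. For $u'\in Q$,
$$
p(u)^2\le2p(u')^2+2(r+|x-u|)^2|p|_{Lip}^2.
$$
Average over $u'\in Q$, multiply by $w_x(u)$ and use (2.2). This gives
$$
w_x(u)p(u)^2\le C\big(\mu(Q)^{-1}+(r+|x-u|)^{2-\beta}\big)\|p\|_x^2\le C(2^{\theta j}+r^{-\beta^*})\|p\|_x^2.
$$
Since $r^{-\beta^*}\le2^{\theta j}$, (5.3) follows. $\square$

**Proposition 1.** *With probability one there is $j_0$ such that*
$$
\sum_{j\ge j_0}\int_{X_j}\max_{2^j\le m<2^{j+1}}|f_z-T_{\sigma_m}f_\rho|^2d\mu<\infty.
$$

**Proof.** For each cell $Q\subseteq X_j$, apply Lemma 1 to the first $2^j$ inputs with $w=w_{x_Q}$ and $K=C2^{\theta j}$. The total failure probability is at most $C2^{\gamma nj}\exp\{-c2^{(1-\theta)j}\}$, which is summable. So with probability one, for all large $j$, all $m$ in block $j$ and all $x\in X_j$,
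$$
\frac1m\sum_{i=1}^m\varphi\Big(\frac{x-x_i}{\sigma_m}\Big)p(x_i)^2\ge c\|p\|_x^2\qquad\forall p\in\mathcal H. \tag{5.4}
$$

Fix $x\in X_j$ and let $\rho_m$ be the empirical measure of $z$. For $g\in L^2(\rho)$ put
$$
\Theta(g)=\max_{2^j\le m<2^{j+1}}\ \sup_{r/2\le\sigma\le r}\Big|\int\varphi\Big(\frac{x-u}\sigma\Big)g(u,y)\,d(\rho_m-\rho)\Big|.
$$
Bound the supremum over $\sigma$ by the value at $r$ plus the integral of the absolute value of the $\sigma$-derivative. By (1.2), $|\partial_\sigma\varphi((x-u)/\sigma)|\le Cw_x(u)/r$. Minkowski's inequality and Doob's inequality for sums of independent variables then give
$$
E\,\Theta(g)^2\le C2^{-j}\int w_x^2g^2d\rho. \tag{5.5}
$$

Let $p^*=f_{\mathcal H,\sigma_m,x}$ be the fit to $f_\rho$, and let $h=f_{z,\sigma_m,x}-p^*$. Put $\Lambda(x)=\int w_x(u)y^2d\rho(u,y)$, so that $\|p^*\|_x^2\le C\Lambda(x)$. The normal equations of the two fits give
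$$
\int\varphi\Big(\frac{x-u}{\sigma_m}\Big)h(u)^2d\rho_m=\int\varphi\Big(\frac{x-u}{\sigma_m}\Big)h(u)(y-p^*(u))\,d(\rho_m-\rho).
$$
Expand $h$ and $p^*$ in a basis $(e_a)$ that is orthonormal for $\|\cdot\|_x$. When (5.4) holds, we obtain $\|h\|_x\le C\zeta_j(x)$, where
$$
\zeta_j(x)=\sum_a\Theta(ye_a)+\Lambda(x)^{1/2}\sum_{a,b}\Theta(e_ae_b).
$$
Thus $|f_z(x)-T_{\sigma_m}f_\rho(x)|^2\le CK_x(x)\zeta_j(x)^2$ for all $m$ in the block.

By (5.5) and (5.3), $E\zeta_j(x)^2\le C2^{(\theta-1)j}\Lambda(x)$. Hence (5.2) gives
$$
E\int_{X_j}K_x(x)\zeta_j(x)^2d\mu(x)\le C2^{(\theta-1)j}\int y^2d\rho.
$$
The right side is summable in $j$, and the proposition follows. $\square$

## 6. Bounding total error

**Proof of Theorem 1.** By (5.1) and the Borel–Cantelli lemma, almost every $x$ lies in $X_j$ for all large $j$. So by Proposition 1, with probability one the sample error tends to zero almost everywhere. By Theorem 4, so does the approximation error.

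The same two results show that $\int_{X_j}|f_z-f_\rho|^2d\mu\to0$ with probability one, where $j$ is the block containing $m$. If $\gamma\beta<1$, this finishes the proof.

Otherwise assume $|y|\le M$. Every cell outside $X_j$ has measure less than $2^{-\theta j}$. On $\Omega_m$, (4.3) with $s=0$ and (2.3) give
$$
\int_{X\setminus X_j}|f_z-f_\rho|^2d\mu\le CM^22^{-\theta j}r^{-\beta^*}\log(2/r),\qquad r=2^{-\gamma j}.
$$
This tends to zero because $\theta>\gamma\beta^*$. $\square$

For the rates we use the exchangeability of leverage scores, a device from [5,11].

**Proof of Theorem 3.** Work on $\Omega_m$, and let $\mathcal R(x)$ be the expectation of $(f_z(x)-f_\rho(x))^2$ given the inputs. The scheme reproduces $\mathcal H$, and $p_x(x)=f_\rho(x)$. Hence
$$
\mathcal R(x)\le M^2\sum_ia_i^2+\Big(\sum_ia_i\big(f_\rho(x_i)-p_x(x_i)\big)\Big)^2. \tag{6.1}
$$
Since $\beta^*<2s+n$, the right side of (4.2) is bounded. We use the cells at scale $\sigma$ and distinguish two cases for $x\in Q$.

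Suppose first that $Q$ contains an input. Then $\max_i\varphi_i\ge c$, so $\kappa(x)\le C$. It follows that
$$
\sum_l\varphi_lp(x_l)^2\ge c\Big(p(x)^2+\sum_{x_l\in Q}p(x_l)^2\Big)\qquad\forall p\in\mathcal H.
$$
Therefore, for every $i$,
$$
\kappa(x)\le C\lambda_i(x),\qquad\lambda_i(x):=\sup_{p\in\mathcal H}\frac{p(x)^2}{p(x)^2+\sum_{l\ne i,\,x_l\in Q}p(x_l)^2},
$$
with $0/0=0$. The numbers $1_Q(x_i)\lambda_i(x_i)$ are the diagonal entries of the orthogonal projection of $\mathbb R^m$ onto $\{(1_Q(x_l)p(x_l))_l:p\in\mathcal H\}$. Their sum is at most $D$. The function $\lambda_i$ does not depend on $x_i$, so symmetry gives $E\int_Q\lambda_i\,d\mu\le D/m$.

By (6.1), (4.1) and (1.3), $\mathcal R(x)\le\kappa(x)(M^2+L^2\sum_i\varphi_id_i^{2s})$. In the $i$th term, bound $\kappa$ by $C\lambda_i$ and use independence. The contribution of this case to $E[1_{\Omega_m}\int_Q\mathcal R\,d\mu]$ is at most
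$$
\frac Cm+C\sigma^\beta\int_X(\sigma+|x_Q-u|)^{2s-\beta}d\mu(u). \tag{6.2}
$$

Suppose next that $Q$ contains no input. By (4.1) and (4.2), $\sum_ia_i^2\le C$. Bound the second term of (6.1) by (4.3). In the $i$th summand retain only the condition that the other $m-1$ inputs avoid $Q$. Since $\mu(Q)(1-\mu(Q))^{m-1}\le1/m$, this case contributes at most
$$
\frac Cm\Big(1+\int_X(\sigma+|x_Q-u|)^{2s+2-\beta}d\mu(u)\Big). \tag{6.3}
$$

Sum (6.2) and (6.3) over the cells, using (2.3) and $\beta-2s-2<n<\beta-2s$. We get
$$
E\big[1_{\Omega_m}\|f_z-f_\rho\|^2\big]\le C(\sigma^{2s}+\sigma^{-n}/m)\le Cm^{-2s/(2s+n)}.
$$
Markov's inequality and Lemma 1 complete the proof. $\square$

## 7. Divergence for light tails and discussion

We now prove Theorem 2. The curve will carry very narrow spikes at many scales. At a suitable sample size, the sample near a given point meets the spikes of only one scale. These correlate the coordinates $g_1$ and $g_2$, so a signal carried by $g_1$ produces a false slope in $g_2$. At most points, that slope causes a large error for at least one of the scales.

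Assume the hypotheses of Theorem 2, and note that they imply $\beta>3$. Each continuous triple $G=(g_1,g_2,f)$ on $[0,1]$ defines a curve $\Gamma$ and a measure $\rho$. We call a compact set $F\subset(0,1)$ *flat* for $G$ if $G$ is locally constant on a neighborhood of $F$.

**Lemma 6.** *Let $G^0$ be a smooth triple with a nonempty flat set $F_0$, and let $0<\varepsilon<1$. There are a smooth triple $G^1$ with $\|G^1-G^0\|_\infty<\varepsilon$, a flat set $F_1\subseteq F_0$ for $G^1$ with $|F_0\setminus F_1|<\varepsilon$, integers $m_1,\dots,m_N>1/\varepsilon$, and $\delta>0$ such that the following hold for every continuous $G$ with $\|G-G^1\|_\infty\le\delta$.*

(a) *For each $u_0\in F_1$ there is $k$ such that $\mathrm{Prob}\{f_z(\Gamma(u_0))<-1/\varepsilon\}>1-\varepsilon$ when $m=m_k$.*

(b) *$\mathrm{Prob}\{\|f_z\|>1/\varepsilon\}>1-\varepsilon$ when $m=m_1$.*

*If $\varphi$ decays faster than every power, the first two components of $G^1-G^0$ can also be made smaller than $\varepsilon$ in any prescribed $C^l$ norm.*

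**Proof.** *Step 1: the construction.* Put $c_1=\varepsilon/3$. Choose $h$ with
$$
c_1(h-4)/3>\|f^0\|_\infty+1/\varepsilon+1.
$$
Put $p=1/(4h^2)$, and choose $N$ with $(1-p)^N<\varepsilon/2$.

Take two $1$-periodic step functions of mean $0$ and mean square $1$. The first has values $\pm1$. The second has values $\pm h$ on two intervals of length $2p$ and vanishes elsewhere in a period. Mollify them slightly and renormalize. We obtain smooth $1$-periodic functions $e$ and $r$ of mean $0$ and mean square $1$ such that:

- $|e|\le2$, and $r\ge h$ on a periodic set $J$ of density $p$;
- $e$ and $r$ are locally constant near a periodic set $\mathcal C\subset\mathbb R\setminus\mathbb Z$ of density greater than $1-\varepsilon/(2N+2)$.

Here $J$ and $\mathcal C$ consist of finitely many closed intervals per period. Fix also a smooth function $b$, supported in $(0,1)$, with $\int b^2=1$.

Because $\gamma(\beta-2)>1$, we can choose $\alpha$ with
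$$
1+\gamma<2\alpha<\gamma(\beta-1). \tag{7.1}
$$
For a large integer $B$ and $1\le j\le N+1$, put
$$
m_j=2^BB^{2j},\quad\ell_j=(Bm_j)^{-\gamma},\quad\nu_j=(m_j/B)^{\gamma-1},\quad a=2^{-\alpha B},\quad\tau=\frac1{\log B},\quad\delta=a^2.
$$
All limits below are taken as $B\to\infty$. With $\{\cdot\}$ the fractional part, define
$$
r_j(u)=r(u/\ell_j),\qquad e_*(u)=e(u/\ell_{N+1}),\qquad S_j(u)=\nu_j^{-1/2}b\big(\{u/\ell_j\}/\nu_j\big).
$$
The spike train $S_j$ has period $\ell_j$ and mean square $1$, and its support has density at most $\nu_j$. Set
$$
g_1^1=g_1^0+a\Big(e_*+\sum_{j\le N}S_j+\tau^{-1}S_{N+1}\Big),\qquad g_2^1=g_2^0+a\sum_{j\le N}\tau^j(r_j+S_j),\qquad f^1=f^0+c_1e_*.
$$

The first two increments have $C^l$ norm at most $2^{B(-\alpha+(1-\gamma)/2+l+o(1))}$. For $l=0$ this is $o(m_N^{-\gamma})$, by (7.1). If $\varphi$ decays faster than every power, we may take $\beta$ so large that (7.1) allows $\alpha>l+1$. This gives the last assertion of the lemma.

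Let $F_1$ be the set of $u\in F_0$ such that $u/\ell_j\in\mathcal C$ for all $j\le N+1$ and $u/\ell_k\in J$ for some $k\le N$. For large $B$, all the $S_j$ vanish near $F_1$, and $F_1$ is flat for $G^1$. Since $\ell_1\to0$ and $\ell_{j+1}/\ell_j\to0$, Weyl's criterion shows that the variables $\{u/\ell_j\}$ are asymptotically independent and uniform. Hence $|F_0\setminus F_1|<\varepsilon$ for large $B$.

*Step 2: the local fit.* Fix a compact neighborhood $F'$ of $F_0$ that is flat for $G^0$. Call $(u_0,k)$ *admissible* if $u_0\in F'$, $k\le N$, and $u_0/\ell_j\in\mathcal C$ for all $j<k$. For such a pair take $m=m_k$ and $\sigma=m^{-\gamma}$. Then
$$
\ell_k/\sigma=B^{-\gamma},\quad m\sigma\nu_k=B^{1-\gamma},\quad\ell_j/\sigma\ge B^\gamma\ (j<k),\quad m\sigma\nu_j\le B^{\gamma-1}\ (j>k). \tag{7.2}
$$
Write $x_i=\Gamma(u_i)$, $t=(u-u_0)/\sigma$ and $w(u)=\varphi((\Gamma(u_0)-\Gamma(u))/\sigma)$. Then $w\le C(1+|t|)^{-\beta}$. The fit at $\Gamma(u_0)$ is a least-square fit for the form
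$$
\langle q,q'\rangle=\frac1{m\sigma}\sum_iw(u_i)q(u_i)q'(u_i),\qquad E\langle q,q'\rangle=\int wqq'\,dt.
$$
The affine functions along $\Gamma$ are spanned by
$$
q_1=1,\quad q_2=t,\quad q_3=\frac{g_1-g_1^0(u_0)}a,\quad q_4=\frac{g_2-g_2^0(u_0)}{a\tau^k}-\sum_{j<k}\tau^{j-k}r_j(u_0).
$$
Let $\lambda\in\mathbb R^4$ be the coefficient vector of the fit to $q_5=f-f^0(u_0)$. Then
$$
f_z(\Gamma(u_0))=f^0(u_0)+\lambda_1+\lambda_3q_3(u_0)+\lambda_4q_4(u_0). \tag{7.3}
$$
We claim that $\lambda$ is unique with probability tending to one, and that
$$
\lambda\to(0,\ 0,\ 2c_1/3,\ -c_1/3)\quad\text{in probability}. \tag{7.4}
$$
This claim and the estimates that prove it are uniform over admissible pairs and over $G$.

First we show that $q_3,q_4,q_5$ differ from
$$
q_3^*=e_*+S_k,\qquad q_4^*=r_k+S_k,\qquad q_5^*=c_1e_*
$$
by functions $q$ with $\langle q,q\rangle\to0$ in probability. We use the following tail bound, which comes from summing over dyadic intervals. If $T\ge1$, and $q$ has bounded mean square and period $O(T)$ in the variable $t$, then
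$$
\int_{|t|>T}wq^2dt=O(T^{1-\beta}).
$$
The differences are finite sums of terms of four types.

1. The terms coming from $G-G^1$ are uniformly $O(a\tau^{-N})$. The terms $\tau^{j-k}r_j$ with $j>k$ are uniformly $O(\tau)$.

2. The terms coming from $G^0-G^0(u_0)$ vanish within a fixed distance of $u_0$. For them $E\langle q,q\rangle=O(\sigma^{\beta-1}a^{-2}\tau^{-2N})$, which tends to zero by (7.1).

3. For $j<k$, the functions $r_j-r_j(u_0)$ and $S_j$ vanish for $|t|\le c\ell_j/\sigma$, by admissibility. For the corresponding terms $E\langle q,q\rangle=O(\tau^{-2N}B^{\gamma(1-\beta)})$.

4. For the terms containing $S_j$ with $j>k$, take $T=B^{(1-\gamma)/2}$. By (7.2), the probability that some $u_i$ with $|u_i-u_0|\le T\sigma$ lies in the support of $S_j$ is $O(TB^{\gamma-1})=o(1)$. The remaining inputs contribute $O(\tau^{-2}T^{1-\beta})$ in expectation.

Next we compute the inner products among $q_1,q_2,q_3^*,q_4^*,q_5^*$. Their variances are $O(1/(m\sigma\nu_k))=o(1)$, so it suffices to find the limits of their means.

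Within a fixed distance of $u_0$, the functions $g_1,g_2$ vary by $o(\sigma)$. So $w\to\varphi_0(t):=\varphi(-t,0,\dots,0)$ locally uniformly in $t$. Over any interval of length $\ell_k=o(\sigma)$, the averages of $e_*^2$, $r_k^2$ and $S_k^2$ tend to $1$. The averages of $e_*$, $r_k$, $e_*r_k$ and $|S_k|$ tend to $0$. The contribution of large $|t|$ is uniformly small, by the tail bound and $\beta>3$.

It follows that the Gram matrix of $q_1,\dots,q_4$ converges in probability to the block diagonal matrix with blocks
$$
\int\varphi_0(t)\begin{pmatrix}1&t\\t&t^2\end{pmatrix}dt\qquad\text{and}\qquad\begin{pmatrix}2&1\\1&2\end{pmatrix}\int\varphi_0(t)\,dt.
$$
Both blocks are positive definite. Likewise $(\langle q_i,q_5\rangle)_{i\le4}\to(0,0,c_1\int\varphi_0,0)$. Solving the normal equations gives (7.4).

*Step 3: the two conclusions.* Let $u_0\in F_1$, and choose $k$ with $u_0/\ell_k\in J$. The pair $(u_0,k)$ is admissible, $q_3(u_0)=e_*(u_0)+o(1)$, and $q_4(u_0)=r_k(u_0)+o(1)$. By (7.3) and (7.4), with probability tending to one,
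$$
f_z(\Gamma(u_0))\le\|f^0\|_\infty+\tfrac43c_1-\tfrac13c_1h+1<-1/\varepsilon.
$$
This proves (a) for large $B$.

For (b), take $k=1$ and a fixed interval $I\subseteq F'$ of positive length. Every pair $(u_0,1)$ with $u_0\in I$ is admissible. Let $I'$ be the random set of $u_0\in I$ at which each coordinate of $\lambda$ is within $c_1/3$ of its limit. On $I'$, (7.3) gives
$$
|f_z\circ\Gamma|\ge\frac{c_1}{3\tau}|S_{N+1}|-C\Big(1+\sum_{j\le N}|S_j|\Big).
$$
The subtracted term is bounded in $L^2[0,1]$. By the uniformity in (7.4) and Fubini's theorem, $E\int_{I\setminus I'}S_{N+1}^2\to0$. Hence $\int_{I'}S_{N+1}^2\to|I|$ in probability. Since $\tau\to0$, we conclude that $\|f_z\|\to\infty$ in probability. $\square$

**Proof of Theorem 2.** Start from $G^0=0$ and $F_0=[\varepsilon/4,1-\varepsilon/4]$. For $l=1,2,\dots$, apply Lemma 6 to $G^{l-1}$ and $F_{l-1}$ with tolerance
$$
\varepsilon_l=2^{-l-1}\min\{\varepsilon,\delta_1,\dots,\delta_{l-1}\}.
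$$
This produces $G^l$, $F_l$ and $\delta_l$. The triples converge uniformly to a continuous $G$ with $\|G\|_\infty\le1/2$ and $\|G-G^l\|_\infty\le\delta_l$ for all $l$. So the conclusions of every step hold for $G$.

The set $\bigcap_lF_l$ has measure at least $1-\varepsilon$, and (a) and (b) follow. If $\varphi$ decays faster than every power, we make the $l$th increments of $g_1$ and $g_2$ smaller than $\varepsilon_l$ in $C^l$. Then $\Gamma$ is of class $C^\infty$. $\square$

Theorems 1 and 2 give a dichotomy for $\mathcal H=\Pi_1$, $n\ge3$, bounded outputs and $\gamma<1/n$. The MLS scheme with an algebraic weight is universally consistent, both almost everywhere and in $L^2$, when $\beta<2+1/\gamma$. It is universally consistent in neither sense when $\beta>2+1/\gamma$. Theorem 4 holds for all $\beta>n$, so for these weights the failure comes entirely from the sample error.

We have not settled the endpoint $\beta=2+1/\gamma$, the sharpness of the threshold for $n\le2$ or for $\Pi_l$ with $l\ge2$, or $L^2$ convergence for unbounded outputs when $\gamma\beta\ge1$. The constant in Theorem 3 depends on $\mu$ through (2.1), and we have not optimized the dependence on $\delta$.
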